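# Short-Panel Estimation of a Positive Spatial Weights Matrix: Dimension Four Is Critical

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many periods $T$ are needed to estimate an unknown $n\times n$ spatial weights matrix with row sums in $[1-\gamma,1)$. The non-zero weights are assumed positive, bounded away from zero and symmetric up to bounded row scaling. At most $O(r^d)$ units lie within $r$ links of any unit. Shocks are sub-Gaussian, and each unit has its own independent regressor with a bounded density. Put $L=\min(\gamma^{-1/2},n)$. The minimax average row error drops from order one to order $T^{-1/2}$ at a panel length whose order, for large $L$, is $\log n/\log L$ if $d\le3$, $\log n/\log\log L$ if $d=4$, and $\log n$ if $d\ge5$. Below dimension four, if $\gamma$ is polynomially small in $n$, a number of periods that does not grow with $n$ therefore recovers the neighbours of 99% of the units on average. For a Gaussian two-way ring with $\gamma\ge n^{-2}$ and fixed $T\ge3$, all links can be recovered if and only if $n\gamma^{T/4}\to0$. A one-way ring requires $T$ of order at least $\log n$, however small $\gamma$ is.

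**Keywords:** spatial weights matrix; short panels; minimax lower bound; near unit root

**JEL classifications:** C23; C33; C52

## 1. Introduction

This paper asks how short a panel can be if the spatial weights matrix is to be estimated from it. Ahrens and Bhattacharjee [1] study the spatial autoregressive model

$$y_{it}=\sum_{j=1}^n w_{ij}y_{jt}+\beta_ix_{it}+e_{it},\qquad t=1,\dots,T;\ i=1,\dots,n,\tag{1.1}$$

written here with one regressor per unit. The matrix $W=((w_{ij}))$ is unknown and sparse, with absolute row sums below one. Their two-step Lasso estimates each row at the rate $\sqrt{\log(\max(n^2,T))/T}$, and they attribute the logarithm to not knowing the active set. The bound is informative only if $T$ is large relative to $\log n$.

To our knowledge, the other guarantees for a fully unknown $W$ are also large-$T$ results; see [2–4]. For example, Juodis, Kapetanios and Sarafidis [5] recover all links of a signed network under conditions that imply $T/\log n\to\infty$. Boot and Juodis [6] work with fixed $T$, but they test for peer effects and do not estimate the network. In related models, Hütter and Rigollet [7] give near-minimax rates that deteriorate close to a unit root. Kelner *et al.* [8] remove the dependence on conditioning for some Gaussian graphical models, with a sample size logarithmic in $n$.

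The simulations in [1] suggest that proximity to a unit root may help. On their two-way chain with $n=70$ and $T=50$, the share of missed links falls from 11.93% to 0.52% when the row sum rises from 0.7 to 0.9. They also regard their one-way chain as harder than the two-way chain. We give a theory for both phenomena.

Our main result concerns undirected networks with positive weights bounded away from zero, row sums at least $1-\gamma$, and volume growth of order at most $r^d$. Under Assumptions 2.1 and 2.2 below, the following panel lengths are necessary and sufficient, up to constants, for a small average row error. Here $L=\min(\gamma^{-1/2},n)$.

| Growth exponent | $L$ large | $\gamma$ fixed | $\gamma=n^{-a}$, $a>0$ |
|---|---|---|---|
| $d\le3$ | $\log n/\log L$ | $\log n$ | bounded |
| $d=4$ | $\log n/\log\log L$ | $\log n$ | $\log n/\log\log n$ |
| $d\ge5$ | $\log n$ | $\log n$ | $\log n$ |

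Planar lattices have $d=2$. The estimator that attains these lengths uses no locations and does not know $d$ or $\gamma$. It first discards every candidate row that leaves a large residual. Below dimension four, a row that reaches far across the network leaves so large a residual that few periods expose it. A second step uses instruments to choose among the survivors.

Several ingredients have precedents. Spatial near unit roots are studied in [9,10], with the geometry known. Four is the critical dimension for the variance of the membrane model [11], whose precision matrix is a squared Laplacian. Dimensions of order $\log n$ divided by a log signal-to-noise ratio appear in Gaussian matching problems [12,13]. Hidden rings have been recovered from independent edge weights [14]. Our first step resembles the reconstruction step of locally linear embedding [15], and the instruments are those of [1]. What is new is the panel-length characterization, together with the inequality behind it (Lemma 1), which needs only volume growth and no lattice structure.

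Section 2 presents the estimator and Section 3 the matching lower bound. Section 4 treats exact recovery in ring versions of the two designs of [1]. Section 5 concludes, and proofs are in the Appendix.

**Notation.** $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ the entry-wise $\ell_1$-norm, and $\iota_j$ the $j$th unit vector. The $i$th row of $W$, written as a column, is $w_i$, and $G=(I-W)^{-1}$. The vectors $\mathbf y_i,\mathbf x_i\in\mathbb R^T$ are the time series of unit $i$, and $Y=(\mathbf y_1,\dots,\mathbf y_n)$. Distance is the number of links on a shortest path, ignoring direction, and is infinite between components. $B(i,r)$ is the set of units within distance $r$ of $i$. Positive constants $c,C$ may change from line to line and never depend on $n$ or $\gamma$. They depend on $T$ only in Theorem 3 and its proof.

## 2. A Two-Step Estimator for Short Panels

Fix constants $K,A\ge1$, $\tau\in(0,1]$ and an integer $d\ge1$. The parameter $\gamma\in(0,1/2]$ may vary with $n$. Let $x_t=(x_{1t},\dots,x_{nt})'$ and $e_t=(e_{1t},\dots,e_{nt})'$.

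**Assumption 2.1.** *The pairs $(x_t,e_t)$ are independent over $t$. For each $t$, the variables $x_{1t},\dots,x_{nt}$ and the vector $e_t$ are independent. Each $x_{it}$ has unit variance and a density bounded by $K$, and $1/K\le|\beta_i|\le K$. For all $u\in\mathbb R^n$, both $\mathrm E\exp(u'x_t)$ and $\mathrm E\exp(u'e_t)$ are at most $\exp(K^2\|u\|^2/2)$.*

The errors may be non-Gaussian, correlated across units, and of unequal variance. Unit fixed effects can be removed by differencing disjoint pairs of periods and dividing by $\sqrt2$. This halves $T$ and replaces $K$ by $\sqrt2K$.

**Assumption 2.2.** *(a) $w_{ii}=0$, $w_{ij}\in\{0\}\cup[\tau,1]$ and $1-\gamma\le\sum_jw_{ij}<1$ for all $i,j$. (b) There are $a_1,\dots,a_n\in[1,K]$ with $a_iw_{ij}=a_jw_{ji}$. (c) $|B(i,r)|\le Ar^d$ for all $i$ and $r\ge1$.*

Part (b) covers row-standardized contiguity matrices of bounded degree, with $a_i$ the degree of $i$. These assumptions are more restrictive than those of [1], which allow signed and directed weights. On the other hand, we need neither a sparse reduced form nor a restricted eigenvalue condition.

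Define $s=\lfloor1/\tau\rfloor$, $L=\min(\gamma^{-1/2},n)$ and

$$\kappa(r)=\begin{cases}r^{4-d},&d\le3,\\ \log r,&d=4,\\ 1,&d\ge5,\end{cases}\qquad\qquad T^\star=\frac{\log n}{\log(e+\kappa(L))}.\tag{2.1}$$

Note that $1/4\le T^\star\le\log n$ for $n\ge2$.

### 2.1. First-Step Screening

The candidate rows for unit $i$ form the set

$$\mathcal V_i=\Big\{v\in\mathbb R^n:\ v_i=0,\ v_j\in\{0\}\cup[\tau,1]\text{ for all }j,\ \textstyle\sum_jv_j\le1\Big\}.$$

Each candidate has at most $s$ non-zero entries. For a constant $M\ge10K^2$, the first step keeps

$$\mathcal F_i=\big\{v\in\mathcal V_i:\|\mathbf y_i-Yv\|\le M\sqrt T\big\},\qquad \mathcal C_i=\bigcup_{v\in\mathcal F_i}\operatorname{supp}(v).$$

The standard deviation of the residual of $v$ is of order $\|G'(\iota_i-v)\|$. The next lemma shows that this quantity grows with the reach of $v$.

**Lemma 1.** *Suppose Assumption 2.2 holds with $d\le4$. There are $c_0,R_0>0$, depending only on $K,\tau,A,d$, with the following property. If $R_0\le r\le\gamma^{-1/2}$ and $v\in\mathcal V_i$ puts weight on a unit at distance at least $r$ from $i$, then*

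$$\|G'(\iota_i-v)\|^2\ge c_0\,\kappa(r).$$

### 2.2. Second-Step Estimation

Because the outcomes are endogenous, a small residual does not identify the row. We therefore use the moments

$$Q_j(v)=T^{-1}\mathbf x_j'(\mathbf y_i-Yv),\qquad j\ne i.$$

Let $\tilde v$ minimize $\max_{j\in\mathcal C_i}|Q_j(v)|$ over $v\in\mathcal F_i$, and put $\hat S=\operatorname{supp}(\tilde v)$. The estimator $\hat w_i$ is a refit on this support: it minimizes $\max_{j\in\hat S}|Q_j(v)|$ over those $v\in\mathcal F_i$ whose support is $\hat S$. If $\mathcal C_i$ is empty, set $\hat w_i=0$. Each row takes $O(n^s)$ small convex programs.

The expectation of $Q_j(v)$ is $\beta_j(G'(w_i-v))_j$. The following lemma shows that a few such moments identify the row, uniformly in $\gamma$.

**Lemma 2.** *If $\max_i\sum_j|w_{ij}|<1$ and $\operatorname{supp}(\delta)\subseteq S$, then $\|\delta\|_1\le2\sum_{j\in S}|(G'\delta)_j|$.*

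**Theorem 1.** *Suppose Assumptions 2.1 and 2.2 hold. There are $C_0,C,c>0$, depending only on $K,\tau,A,d,M$, such that for $T\ge C_0T^\star$ and every $i$,*

$$\mathrm P\big(\operatorname{supp}(\hat w_i)\ne\operatorname{supp}(w_i)\big)\le Ce^{-cT},\qquad \mathrm E\|\hat w_i-w_i\|_1\le\frac C{\sqrt T}.$$

*If $d=1$, the conclusion holds without Assumption 2.2 (b), and hence for directed networks.*

With weights bounded away from zero, the rate $T^{-1/2}$ is to be expected once $T\gg\log n$. The substance of the theorem is the range $T^\star\lesssim T\ll\log n$. If $d\le3$ and $\gamma\le n^{-a}$, then $T^\star\le\max(1,2/a)$. The expected share of units with a wrong neighbour set is then at most $Ce^{-cT}$ for all $T$ above a constant, whatever the value of $n$.

## 3. The Minimax Panel Length

### 3.1. Lower Bound

Let

$$\mathcal R=\inf_{\hat W}\ \sup\ \frac1n\,\mathrm E\|\hat W-W\|_1,$$

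where the supremum is over all models satisfying Assumptions 2.1 and 2.2. The loss is that of Equation (4.4) in [1], multiplied by $n-1$. The trivial estimator $\hat W=0$ has loss between $1-\gamma$ and one.

**Theorem 2.** *Let $\tau\le1/20$, $A\ge3^5$ and $n\ge7$.*

*(a) For every $\alpha\in(0,1)$ there is $c_\alpha>0$ such that $T\le c_\alpha T^\star$ implies $\mathcal R\ge(1-\alpha)(1-\gamma)$.*

*(b) $\mathcal R\ge c/\sqrt T$ for every $T$.*

*Both bounds hold even if $W$ is known to be symmetric with row sums $1-\gamma$, $\beta_i=1$, and all $x_{it},e_{it}$ are independent standard normal.*

**Corollary 1.** *Under the conditions of Theorem 2, $\mathcal R$ is of order one for $T\le cT^\star$ and of order $T^{-1/2}$ for $T\ge CT^\star$, uniformly in $n$ and $\gamma$.*

In the minimax sense, then, not knowing the network costs an initial $T^\star$ periods, up to constants, and nothing in the rate thereafter.

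### 3.2. Comparison with the Two-Step Lasso

The estimator of [1] cannot operate in the new range. Take demeaned data and penalize all coefficients. Their first step uses the loadings $\hat\Upsilon_j=(T^{-1}\sum_tx_{jt}^2y_{it}^2)^{1/2}$ and the penalty $\lambda_1=2c\sqrt T\,z$. Here $c>1$ and $\alpha$ are their tuning constants, and $z=\Phi^{-1}(1-\alpha/(2n^2))$.

By the Cauchy–Schwarz inequality, $|\mathbf x_j'\mathbf y_i|\le T\hat\Upsilon_j$. Hence, if $T<c^2z^2$, then $2|\mathbf x_j'\mathbf y_i|<\lambda_1\hat\Upsilon_j$ for every $j$, and the first-step solution is zero. Updating the loadings from the residuals leaves them unchanged. Since $z^2\ge(4-o(1))\log n$, no spatial lag reaches the second step when $T\le4\log n$ and $n$ is large.

## 4. Exact Recovery in Two Specifications

Theorem 1 controls each row separately. We now ask when all links can be found at once. We use the two designs of [1], with the chain closed into a ring and homoskedastic errors. The $n\ge8$ units lie on the ring in an unknown order, the row sum is $\bar w=1-\gamma$, $\beta_i=1$, and all $x_{it},e_{it}$ are independent standard normal. Let $\mathcal P$ be the minimax probability of not recovering the support of $W$ exactly.

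### 4.1. Specification 1

Each unit puts weight $\bar w/2$ on both of its ring neighbours.

**Theorem 3.** *Fix $T\ge3$, let $n^{-2}\le\gamma\le1/2$, and put $\theta=n\gamma^{T/4}$. There are $c,C>0$, depending only on $T$, such that*

$$c\min(1,\theta)\le\mathcal P\le C\min(1,\theta).$$

*The upper bound is attained by linking each unit $i$ to the two units $j\neq i$ with the smallest $\|\mathbf y_j-\mathbf y_i\|$.*

The optimal rule needs no instruments and no tuning. If $\bar w=1-n^{-a}$ with $0<a\le2$, a fixed $T\ge3$ gives exact recovery with probability tending to one if and only if $T>4/a$. For $a>4/3$, three periods are enough.

### 4.2. Specification 2

Each unit puts weight $\bar w$ on its successor only.

**Theorem 4.** *There is an absolute constant $C$ such that $\mathcal P\ge1-CT/\log n$ for all $\bar w\in[1/2,1)$.*

By Theorem 1 with $d=1$, a bounded panel still finds most links of this ring when $\gamma\le n^{-a}$, and $C\log n$ periods find all of them. For exact recovery near a unit root, the gap between the two specifications is thus the gap between a bounded and a logarithmic panel length.

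## 5. Conclusions

For positive, undirected networks of polynomial growth with weights bounded away from zero, the minimax panel length is of order $T^\star$. Strong spill-overs can make it bounded below dimension four, save a factor $\log\log n$ in dimension four, and save nothing in the worst case above it.

The results have limits. The constants are not optimized, and the general estimator is expensive when $\tau$ is small. A saving that grows with $n$ requires row sums tending to one. We have not treated signed weights, conditional heteroskedasticity, regressors correlated across units, or directed networks with $d\ge2$.

## A. Appendix

### A.1. Proof of Lemma 1

**Setting.** Let $\rho_j$ be the distance from $i$ to $j$, and put $\mu=\iota_i-v$ and $D=\operatorname{diag}(a_j)$. The matrix $\mathcal L=D(I-W)$ is symmetric. Hence $h=D^{-1}G'\mu$ satisfies $\mathcal Lh=\mu$ and $\|h\|\le\|G'\mu\|$. For any vectors $f,g$,

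$$f'\mathcal Lg=\mathcal E(f,g)+\sum_j\nu_jf_jg_j,\qquad \mathcal E(f,g)=\frac12\sum_{j,k}a_jw_{jk}(f_j-f_k)(g_j-g_k),$$

where $\nu_j=a_j(1-\sum_kw_{jk})\in(0,K\gamma]$. Products of vectors below are entry-wise.

**Two cut-off functions.** Fix an integer $q$ with $4(s+1)\le q\le r/2$. Let $\mathcal A_q=\{j:q\le\rho_j<2q\}$ and $b=\lfloor q/(4(s+1))\rfloor\ge cq$. The range $[q,2q)$ contains $s+1$ disjoint intervals of length $4b$ with integer endpoints. One of them, say $[p,p+4b)$, contains no $\rho_j$ with $v_j>0$.

Define $\phi_j$ and $\psi_j$ as piecewise linear functions of $\rho_j$:

- $\phi_j=1$ for $\rho_j\le p+b$, and $\phi_j=0$ for $\rho_j\ge p+2b$.
- $\psi_j=1$ for $p+b\le\rho_j\le p+2b$, and $\psi_j=0$ for $\rho_j\notin(p,p+3b)$.

Both change by at most $1/b$ along a link, and only along links inside $\mathcal A_q$. Moreover, $\psi=1$ at both ends of any link along which $\phi$ changes, and $\psi\mu=0$. Since $v$ has total weight at most one and puts weight at least $\tau$ where $\phi=0$, we have $\phi'\mu\ge\tau$.

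**One annulus.** This step is a standard Caccioppoli argument. From $(\psi^2h)'\mathcal Lh=(\psi^2h)'\mu=0$ we get $\mathcal E(\psi^2h,h)\le0$. The identity

$$(\psi_j^2h_j-\psi_k^2h_k)(h_j-h_k)=(\psi_jh_j-\psi_kh_k)^2-h_jh_k(\psi_j-\psi_k)^2$$

then gives $\mathcal E(\psi h,\psi h)\le Kb^{-2}\|h_{\mathcal A_q}\|^2$. Also $\mathcal E(\phi,\phi)\le Kb^{-2}A(2q)^d$ and $\mathcal E(\phi,h)=\mathcal E(\phi,\psi h)$. By the Cauchy–Schwarz inequality,

$$\tau\le\phi'\mathcal Lh=\mathcal E(\phi,\psi h)+\sum_j\nu_j\phi_jh_j\le Cq^{d/2-2}\|h_{\mathcal A_q}\|+C\gamma q^{d/2}\|h\|.\tag{A.1}$$

**Conclusion.** If $d\le3$, take $q=\lfloor r/2\rfloor$. Since $\gamma\le q^{-2}$, (A.1) gives $\|h\|^2\ge cr^{4-d}$.

If $d=4$, sum (A.1) over the $J\ge c\log r$ admissible powers of two, as in Nash-Williams' resistance bound. The annuli are disjoint and $\gamma\sum q^2\le1$. Therefore $J\tau\le C(\sqrt J+1)\|h\|$, and $\|h\|^2\ge c\log r$. ∎

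**Directed networks with $d=1$.** Without Assumption 2.2 (b), the lemma holds with $\kappa(r)=r$. Take $\phi_j=\max(0,1-\rho_j/r)$, so that again $\phi'\mu\ge\tau$. The entries of $(I-W)\phi$ are at most $\gamma+1/r\le2/r$ in absolute value and vanish outside $B(i,r+1)$. Hence $\tau\le(G'\mu)'(I-W)\phi\le Cr^{-1/2}\|G'\mu\|$.

### A.2. Proof of Lemma 2

Set $f_j=\operatorname{sign}(\delta_j)$ for $j\in S$, and define the other entries by $((I-W)f)_j=0$ for $j\notin S$. This system is solvable because the absolute row sums are below one. For the same reason, a positive maximum of $|f_j|$ cannot be attained outside $S$, so $\max_j|f_j|\le1$. Thus

$$\|\delta\|_1=\delta'f=\sum_{j\in S}(G'\delta)_j\,((I-W)f)_j\le2\sum_{j\in S}|(G'\delta)_j|.\qquad∎$$

### A.3. Proof of Theorem 1

Let $\Xi$ be the $T\times n$ matrix with entries $\beta_jx_{jt}+e_{jt}$, so that $Y=\Xi G'$.

**Lemma 3.** *Suppose Assumption 2.1 holds. Let $U\subseteq\mathbb R^n$ be a subspace of dimension at most $s+1$, and let $T\ge4(s+1)$. There are $C_1\ge1$ and $c_1>0$, depending only on $K,s$, such that:*

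*(i) $\mathrm P(\|\Xi\iota_i\|>M\sqrt T)\le e^{-T}$.*

*(ii) For every $\epsilon>0$, $\mathrm P(\|\Xi u\|\le\epsilon\sqrt T\text{ for some unit }u\in U)\le(C_1\epsilon)^{T/2}$.*

*(iii) The variable $Z_j(U)=\sup_{u\in U,\|u\|\le1}|T^{-1}\mathbf x_j'\Xi u-\beta_ju_j|$ satisfies $\mathrm EZ_j(U)^2\le C/T$, and $\mathrm P(Z_j(U)>\zeta)\le Ce^{-c_1\zeta^2T}$ for $0<\zeta\le1$.*

*Proof.* For unit vectors $f$ and $u$, the variable $f'\Xi u$ is sub-Gaussian with variance proxy $2K^4$. A union bound over $1/4$-nets of the two spheres [16, Section 4.4] gives

$$\mathrm P\Big(\sup_{u\in U,\|u\|=1}\|\Xi u\|>r\sqrt T\Big)\le81^T\exp\big(-r^2T/(16K^4)\big).\tag{A.2}$$

Taking $U=\operatorname{span}(\iota_i)$ and $r=M\ge10K^2$ proves (i).

For (ii) we may assume $\epsilon\le1$. We use Theorem 1.2 of [17]: a linear combination, with unit coefficient vector, of independent variables whose densities are bounded by $K$ has a density bounded by $\sqrt2K$. For a unit $u$, the entries of $\Xi u$ are therefore independent with densities bounded by $\sqrt2K^2$. The volume of a Euclidean ball then gives $\mathrm P(\|\Xi u\|\le2\epsilon\sqrt T)\le(C\epsilon)^T$.

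The unit sphere of $U$ has an $\epsilon^2$-net with at most $(3/\epsilon^2)^{T/4}$ points. By (A.2), the norm of $\Xi$ on $U$ is at most $\sqrt T/\epsilon$, except with probability $(C\epsilon)^T$. When this norm bound holds, the event in (ii) forces $\|\Xi u\|\le2\epsilon\sqrt T$ at a net point. The probability in (ii) is thus at most $(3/\epsilon^2)^{T/4}(C\epsilon)^T+(C\epsilon)^T\le(C_1\epsilon)^{T/2}$.

For (iii), expand $u$ in an orthonormal basis of $U$. Then $Z_j(U)$ is the norm of at most $s+1$ averages of independent, centred, sub-exponential variables. Bernstein's inequality [16, Section 2.8] applies to each. ∎

**Setting.** Fix $i$ and write $u(v)=G'(\iota_i-v)$. Then

$$\mathbf y_i-Yv=\Xi u(v),\qquad u(v)=\iota_i+G'(w_i-v).$$

Call $S$ a support if $i\notin S$ and $|S|\le s$. A set $H$ containing $i$ includes at most $|H|^s$ supports. If $\operatorname{supp}(v)=S$, then $u(v)$ lies in $U_S=G'\operatorname{span}\{\iota_j:j\in S\cup\{i\}\}$. By Lemma 3 (ii), for every $\sigma>0$,

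$$\mathrm P\big(\text{some }v\in\mathcal F_i\text{ has support }S\text{ and }\|u(v)\|\ge\sigma\big)\le(C_1M/\sigma)^{T/2}.\tag{A.3}$$

Choose the constants

$$M_1=e^2C_1M,\qquad\zeta=\frac{\tau}{9sKM_1},\qquad\eta=\frac{\min(1,c_1\zeta^2)}{2(s+1)}.$$

The constant $C_0$ is chosen last. Since $T\ge C_0/4$, we may take $T$ larger than any given constant.

**Localization.** We claim that there is a non-random set $H$ containing $i$ with

$$|H|\le e^{\eta T},\qquad\mathrm P(\mathcal C_i\not\subseteq H)\le Ce^{-T/16}.\tag{A.4}$$

If $\log n\le\eta T$, let $H$ be the set of all units. Otherwise $\log(e+\kappa(L))>\eta C_0$, which for large $C_0$ forces $d\le4$. Fix a constant $R\ge R_0$ with $\kappa(R)\ge\max\{e,(C_1^2M^2/c_0)^2\}$. For large $C_0$ we also have $L>R$. Let $H=B(i,R)$, so that $|H|\le AR^d\le e^{\eta T}$.

Let $R\le r\le L$. By Lemma 1 and (A.3), a given support that reaches distance $r$ occurs in $\mathcal F_i$ with probability at most

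$$\Big(\frac{C_1^2M^2}{c_0\kappa(r)}\Big)^{T/4}\le\kappa(r)^{-T/8}\le e^{-T/16}\kappa(r)^{-T/16}.$$

The ratio $\log r/\log\kappa(r)$ is non-decreasing on $[R,L]$, so it is at most $\log n/\log\kappa(L)\le2T^\star$. Consequently,

$$\kappa(r)^{-T/16}\le r^{-C_0/32},\qquad\kappa(L)^{-T/16}\le n^{-C_0/32}.$$

At most $(Ar^d)^s$ supports have their farthest unit at distance $r$, and at most $n^s$ reach beyond $L$. Therefore

$$\mathrm P(\mathcal C_i\not\subseteq H)\le e^{-T/16}\Big(\sum_{R<r\le L}A^sr^{ds-C_0/32}+n^{s-C_0/32}\Big).$$

This proves (A.4) once $C_0\ge32(ds+2)$. For directed networks with $d=1$, run the same argument with $\kappa(r)=r$, which changes $T^\star$ by a factor of at most three.

**Support recovery.** Let $\Omega$ be the event on which:

- $\mathcal C_i\subseteq H$ and $w_i\in\mathcal F_i$;
- $\|u(v)\|\le M_1$ for all $v\in\mathcal F_i$;
- $Z_j(U_S)\le\zeta$ for all $j\in H$ and all supports $S\subseteq H$.

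By (A.3), (A.4), Lemma 3 and the choice of $\eta$,

$$\mathrm P(\Omega^c)\le Ce^{-T/16}+e^{-T}+|H|^se^{-T}+C|H|^{s+1}e^{-c_1\zeta^2T}\le Ce^{-cT}.$$

On $\Omega$, all $v\in\mathcal F_i$ and $j\in\mathcal C_i$ satisfy

$$\big|Q_j(v)-\beta_j(G'(w_i-v))_j\big|\le\zeta M_1.$$

Taking $v=w_i$ shows that the minimized criterion is at most $\zeta M_1$. It follows that $|(G'(w_i-\tilde v))_j|\le2K\zeta M_1$ for $j\in\mathcal C_i$. The vector $w_i-\tilde v$ has at most $2s$ non-zero entries, all in $\mathcal C_i$. Lemma 2 gives

$$\|w_i-\tilde v\|_1\le8sK\zeta M_1<\tau.$$

Non-zero entries of both vectors are at least $\tau$, so $\hat S=\operatorname{supp}(w_i)$.

**Convergence rate.** Let $S=\operatorname{supp}(w_i)$. On $\Omega$, the same argument applied to the refit gives

$$\|\hat w_i-w_i\|_1\le4sKM_1\max_{j\in S}Z_j(U_S).$$

The right-hand side has expectation at most $C/\sqrt T$ by Lemma 3 (iii). Outside $\Omega$ the loss is at most two. ∎

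### A.4. Proof of Theorem 2

**A hidden torus.** For (a), note that $1\le T\le c_\alpha\log n$, so choosing $c_\alpha$ small makes $n$ as large as needed. Let $d_0=1$, $4$ or $5$ according as $d\le3$, $d=4$ or $d\ge5$. Put $m=\lfloor(n-3)^{1/d_0}\rfloor$, $N=m^{d_0}$ and $\Delta=2d_0$.

Place the first $N$ units on the torus $\mathbb Z_m^{d_0}$ by a uniformly random bijection $\pi$, with weight $(1-\gamma)/\Delta\ge1/20$ on each neighbour. The remaining units form a fixed separate ring with the same row sum, which carries no information about $\pi$. Assumption 2.2 holds for every $\pi$.

**Information bound.** On the torus, the constant vector is an eigenvector of $G$. The other $N-1$ eigenvalues are indexed by the non-zero integer vectors $k\in(-m/2,m/2]^{d_0}$. They satisfy

$$\tfrac12\le\lambda_k\le C\big(\gamma+\|k\|_\infty^2/m^2\big)^{-1}.$$

Their mean square $V$ therefore obeys

$$V\le\frac C{m^{d_0}}\sum_{j=1}^m\frac{j^{d_0-1}}{(\gamma+j^2/m^2)^2}\le\begin{cases}CL^4,&d_0=1,\\C(1+\log L),&d_0=4,\\C,&d_0=5.\end{cases}$$

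For $d_0=4$, split the sum at $j=m\sqrt\gamma$. In every case $\log(8V)\le C\log(e+\kappa(L))$.

Given $x_t$, the outcome vector is $N(Gx_t,G^2)$. Its cross-sectional mean has a conditional law that does not involve $\pi$, and is conditionally independent of the demeaned vector. As a reference law, keep the law of $x_t$ and of the mean, and draw the demeaned vector independently from $N(0,2VI_{N-1})$. The Kullback–Leibler divergence from this reference is, per period,

$$\frac12\sum_k\Big(\frac{2\lambda_k^2}{2V}-1+\log\frac{2V}{\lambda_k^2}\Big)\le\frac N2\log(8V).$$

The mutual information between $\pi$ and the data thus satisfies

$$\mathcal I\le CN\,(T/T^\star)\log n.\tag{A.5}$$

**Counting correct guesses.** Given an estimator, list for each torus unit $i$ the $\Delta$ other torus units with the largest $\hat w_{ij}$. Suppose a list contains no true neighbour. Pair each true neighbour $j$ with a distinct listed unit $l$. Since $\hat w_{il}\ge\hat w_{ij}$, we have $|\hat w_{il}|+|w_{ij}-\hat w_{ij}|\ge w_{ij}$. The row error is then at least $1-\gamma$.

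Let $\mathcal H$ be the event that at least $\alpha N/3$ lists contain a true neighbour. On $\mathcal H$, the listed pairs include at least $\alpha N/6$ distinct links. Degrees are at most $\Delta$, so these include $\ell=\lceil\alpha N/(12\Delta)\rceil\le N/4$ disjoint links.

A fixed collection of $\ell$ disjoint pairs consists of links with probability at most $(\Delta/(N-2\ell))^\ell\le(2\Delta/N)^\ell$. If the lists were independent of $\pi$, the probability of $\mathcal H$ would therefore be at most

$$p=2^{\Delta N}(2\Delta/N)^\ell,$$

and $\log(1/p)\ge c\alpha N\log n$ for large $n$. The data-processing form of Fano's inequality and (A.5) give

$$\mathrm P(\mathcal H)\le\frac{\mathcal I+\log2}{\log(1/p)}\le\frac{CT}{\alpha T^\star}.$$

For small $c_\alpha$ this is at most $\alpha/3$, and $N/n\ge1-\alpha/3$. The Bayes risk is then at least $(1-\alpha/3)^3(1-\gamma)\ge(1-\alpha)(1-\gamma)$, which proves (a).

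**Parametric bound.** For (b), form $\lfloor(n-3)/4\rfloor$ disjoint four-cycles and place the other units on a separate ring. On each four-cycle let the weights alternate between $(1-\gamma)(1/2+\epsilon)$ and $(1-\gamma)(1/2-\epsilon)$, where $\epsilon\le1/4$. There are two ways to do so, at $\ell_1$-distance $16\epsilon(1-\gamma)$.

The two matrices have the same eigenvectors. They share the eigenvalues $\pm(1-\gamma)$ and exchange the eigenvalues $\pm2\epsilon(1-\gamma)$, which are at most $1/2$ in absolute value. Switching one cycle therefore has divergence at most $CT\epsilon^2$. Assouad's lemma [18, Section 2.7] with $\epsilon=c/\sqrt T$ proves (b). ∎

### A.5. Proof of Theorem 3

Here $L=\gamma^{-1/2}$ and $\theta=nL^{-T/2}$. Index the units by their ring positions, and drop $t$ when discussing a single period.

**Variance estimates.** Put $g_j=y_{j+1}-y_j$ and $z_j=g_j-g_{j-1}$. The eigenvalues of $I-W$ are $\gamma+\bar w(1-\cos\omega)$, for $\omega=2\pi k/n\in(-\pi,\pi]$. They are of order $\gamma+\omega^2$, and at least $(1-\cos\omega)/2$. Since $n/L\ge1$, Fourier expansion gives

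$$\operatorname{Var}(g_0)\asymp n\sum_{1\le k\le n/2}\frac{k^2}{(n^2/L^2+k^2)^2}\asymp L,\qquad\operatorname{Var}\Big(\sum_jf_jz_j\Big)\le32\|f\|^2.\tag{A.6}$$

Let $2\le m\le n/2$. Because $y_m-y_0-mg_0=\sum_{l=1}^{m-1}(m-l)z_l$ and $g_0-g_{-1}=z_0$,

$$\operatorname{Var}(y_m-y_0-mg_k)\le Cm^3,\qquad k\in\{-1,0\}.\tag{A.7}$$

We also need that

$$\operatorname{Var}(g_0\mid g_m)\ge c\min(m,L)\quad\text{if }\min(m,L)\ge4.\tag{A.8}$$

To see this, let $r=\min(m,L)/2$. Put $f_j=j(1-j^2/r^2)^2$ for $|j|\le r$, and $f_j=0$ elsewhere. Then $f_1-f_0\ge1/2$, $f_m=f_{m+1}=0$ and $\|(I-W)f\|^2\le C/r$. For any vector $\mu$, the Cauchy–Schwarz inequality gives

$$\operatorname{Var}(\mu'y)=2\|G\mu\|^2\ge\frac{2(\mu'f)^2}{\|(I-W)f\|^2}.$$

Applying this to $\mu'y=g_0-bg_m$, for every real $b$, proves (A.8).

**Upper bound.** We may assume that $L$ exceeds a large constant, since otherwise $\theta\ge c$. Let $(U,V)=(y_m-y_0,\ y_{\pm1}-y_0)$ have covariance matrix $\Sigma$, and put $\delta=\operatorname{Var}U-\operatorname{Var}V$. If $\delta>0$, then for $b=\delta/(4\det\Sigma)$,

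$$\mathrm Ee^{-b(U^2-V^2)}=(1+2b\delta-4b^2\det\Sigma)^{-1/2}=\Big(1+\frac{\delta^2}{4\det\Sigma}\Big)^{-1/2}.$$

Markov's inequality and independence over $t$ give

$$\mathrm P\big(\|\mathbf y_m-\mathbf y_0\|\le\|\mathbf y_{\pm1}-\mathbf y_0\|\big)\le(4\det\Sigma/\delta^2)^{T/2}.$$

Fix a small constant $c'>0$ and consider two ranges of $m$.

- If $2\le m\le c'L$, then (A.6) and (A.7) give $\operatorname{Var}U\ge(3m/4)^2\operatorname{Var}V$. Hence $\delta\ge cm^2L$, while $\det\Sigma\le CLm^3$. The ratio $4\det\Sigma/\delta^2$ is at most $C/(mL)$.
- If $m>c'L$, Lemma 1 with $d=1$, $v=\iota_m$ and $r=c'L$ gives $\operatorname{Var}U\ge cL^3\ge2\operatorname{Var}V$. The ratio is at most $16\operatorname{Var}V/\operatorname{Var}U\le C/L^2$.

Negative $m$ is symmetric. Summing over all units and using $T\ge3$, the error probability is at most

$$Cn\Big(L^{-T/2}\sum_{m\ge2}m^{-T/2}+nL^{-T}\Big)\le C(\theta+\theta^2).$$

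Since it is also at most one, the upper bound follows.

**Lower bound.** Give the ring a uniform prior. All rings have the same $\det(I-W)$, so the likelihood is proportional to $\exp(-\frac12\mathrm{RSS})$, where RSS is the sum of squared structural residuals.

Exchanging the units at positions $j$ and $j+1$ gives a different ring and changes four residuals per period. With $k_j=y_{j+2}-y_{j-1}=3g_j+z_{j+1}-z_j$, the new residuals are

$$e_{j-1}-\tfrac{\bar w}2g_j,\qquad e_j-\tfrac{\bar w}2k_j,\qquad e_{j+1}+\tfrac{\bar w}2k_j,\qquad e_{j+2}+\tfrac{\bar w}2g_j.$$

Let $\mathcal D_j$ be the event that $g_j$, $z_{j+1}-z_j$ and $e_{j-1},\dots,e_{j+2}$ all lie in $[-1,1]$ in every period. On $\mathcal D_j$, the new residuals are at most three in absolute value. The exchanged ring then has at least $e^{-18T}$ times the likelihood of the true one.

Šidák's inequality [19] states that centred, jointly normal variables satisfy $\mathrm P(|X_l|\le1\text{ for all }l)\ge\prod_l\mathrm P(|X_l|\le1)$. With (A.6), it gives $\mathrm P(\mathcal D_j)\ge cL^{-T/2}$. Bounding normal densities by (A.6) and (A.8) gives $\mathrm P(\mathcal D_j)\le CL^{-T/2}$ and, for $1\le m\le n/2$,

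$$\mathrm P(\mathcal D_j\cap\mathcal D_{j+m})\le CL^{-T/2}\min(m,L)^{-T/2}.$$

The number $X$ of events $\mathcal D_j$ that occur thus satisfies $\mathrm EX\ge c\theta$ and $\mathrm EX^2\le C(\theta+\theta^2)$. Hence $\mathrm P(X>0)\ge(\mathrm EX)^2/\mathrm EX^2\ge c\min(1,\theta)$.

Let $p(\cdot)$ be the posterior. On $\{X>0\}$, the true ring has posterior probability at most $1/(1+e^{-18T})$. The success probability of any estimator is at most

$$\mathrm E\max_Wp(W)\le\Big(\mathrm E\sum_Wp(W)^2\Big)^{1/2}=\big(\mathrm E\,p(W_{\rm true})\big)^{1/2}\le\big(1-c\min(1,\theta)\big)^{1/2}.$$

This proves the lower bound. ∎

### A.6. Proof of Theorem 4

On the one-way ring, the eigenvalues of $I-W$ satisfy

$$|1-\bar we^{\mathrm i\omega}|^2=(1-\bar w)^2+\bar w|1-e^{\mathrm i\omega}|^2.$$

Consecutive outcomes therefore obey $\operatorname{Var}(y_{j+1}-y_j)\le2/\bar w\le4$.

Fix a ring $W_0$, and let $W_j$ be obtained by exchanging the units at positions $j$ and $j+1$. These $n$ rings are distinct and have the same determinant as $W_0$. Under $W_j$, only three residuals per period change when they are computed from $W_0$. Each changes by $\bar w$ times a difference of outcomes at most two positions apart, so each has a bounded second moment.

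The divergence of the law under $W_j$ from the law under $W_0$ is half the expected increase in RSS, and so is at most $CT$. Fano's inequality over $W_1,\dots,W_n$ gives $\mathcal P\ge1-(CT+\log2)/\log n$. ∎
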